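# The Success Probability of k-means++ under Approximation Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The k-means++ seeding algorithm is the usual way to initialize Lloyd's method. On worst-case data it almost never finds a constant-factor solution, but it does better when the optimal clusters are separated. Agarwal, Jaiswal and Pal [AJP13] proved that it gives an 8-approximation with probability $\Omega(1/k)$ on $(1+\alpha,\epsilon)$-approximation-stable data, for $\alpha\le1$, if every optimal cluster has at least $60\epsilon n/\alpha^2$ points. We improve the factor to $2+\eta$, for any fixed $\eta>0$, and the probability to $\Omega(k^{-\alpha/11})$. This is a special case of a bound with an explicit exponent, which we prove to be the smallest exponent valid for all $\eta$. We also remove the assumption that the clusters are large. If they have about $s\epsilon n$ points or more, for any $s>0$, the worst-case success probability is $k^{-\Theta(1/(\alpha s))}$. Finally, under the separation condition of Ostrovsky et al. [ORSS06] with ratio $1+\alpha$, the worst-case probability of a $(2+\eta)$-approximation is $\Theta(k^{-2/\alpha})$ for all $0<\eta<\alpha$.

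## 1 Introduction

We study the k-means problem:

> Given a multiset $\mathcal X$ of $n$ points in $\mathbb R^d$ and an integer $k\ge2$, find a set $C$ of $k$ centers that minimizes $\phi_C(\mathcal X)$, where
> $$\phi_C(P)=\sum_{x\in P}d(x,C)^2,\qquad d(x,C)=\min_{c\in C}\|x-c\|.$$

Let $\Delta_i$ be the optimal cost with $i$ centers. A solution is a $c$-approximation if its cost is at most $c\Delta_k$. Lloyd's method alternately assigns points to their nearest centers and moves the centers to the centroids. It is commonly started from the k-means++ seeding, for which we keep the name used in [AJP13]:

> (**SampAlg**) Start with one uniformly random point of $\mathcal X$. While the set $C$ of chosen points has fewer than $k$ elements, add a random point, choosing $x$ with probability $d(x,C)^2/\phi_C(\mathcal X)$.

We ask how likely one execution is to give a constant-factor solution, since this determines how many restarts are needed. If $\Delta_k=0$ the algorithm is always optimal, so we assume $\Delta_k>0$.

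**Previous work.** Arthur and Vassilvitskii [AV07] showed that the worst-case expected ratio of **SampAlg** is $\Theta(\log k)$. The constant was improved in [MRS20, KN26], and Reddy [Red26] determined the ratio exactly. Brunsch and Röglin [BR11] gave datasets on which a constant factor is reached only with exponentially small probability. A constant factor is reached with constant probability if extra centers are allowed [ADK09], or if $k$ is chosen at random after the dataset is fixed [Roz26].

For a prescribed number of centers, Ostrovsky et al. [ORSS06] analyzed a closely related seeding when $\Delta_{k-1}/\Delta_k$ is large. Jaiswal and Garg [JG12] showed that **SampAlg** gives a constant factor with probability $\Omega(1/k)$ when this ratio exceeds a suitable constant. Agarwal, Jaiswal and Pal [AJP13] obtained the factor 8 with probability $\Omega(1/k)$ under the approximation stability of Balcan, Blum and Gupta [BBG09]. They need clusters of size at least $60\epsilon n/\alpha^2$ if $\alpha\le1$, and $70\epsilon n$ if $\alpha>1$. They also give a negative example with clusters of size about $\epsilon n/k$. To our knowledge, these are the best earlier bounds on the success probability under the two conditions. Other algorithms give approximation schemes on such data [ORSS06, ABS10, CS17]. Our subject is the unmodified seeding algorithm.

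**Our results.** A *clustering* is a partition $\mathcal A=(A_1,\dots,A_k)$ of $\mathcal X$, with empty parts allowed. Its cost is the sum of the squared distances of the points to the centroids of their parts. Fix an optimal clustering $P_1,\dots,P_k$, and let
$$\operatorname{dist}(\mathcal A)=n-\max_\pi\sum_i|A_i\cap P_{\pi(i)}|,$$
where $\pi$ ranges over permutations.

**Definition 1 (approximation stability [BBG09]).** *Let $\alpha>0$ and $0<\epsilon\le1$. A dataset satisfies $(1+\alpha,\epsilon)$-approximation stability if every clustering $\mathcal A$ of cost at most $(1+\alpha)\Delta_k$ has $\operatorname{dist}(\mathcal A)\le\epsilon n$.*

We measure cluster sizes in units of $\ell=\lfloor\epsilon n\rfloor+1$, the smallest distance that this condition forbids.

**Definition 2.** *Let $s>0$. A dataset is $(\alpha,s)$-stable if, for some $\epsilon$, it satisfies $(1+\alpha,\epsilon)$-approximation stability and every optimal cluster has at least $s\ell$ points.*

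**Main Theorem for k-means.** Throughout, $0<\eta\le1$.

**Theorem 1 (Main Theorem).** *Let $s\ge1$ and suppose that $\lambda=\alpha(1+s)/2\ge4$. On every $(\alpha,s)$-stable dataset, **SampAlg** gives a $(2+\eta)$-approximation with probability at least $c_\eta k^{-\theta}$, where*
$$\theta=\frac{2}{\lambda+(\sqrt\lambda-1)^2}$$
*and $c_\eta>0$ depends only on $\eta$.*

To compare with [AJP13], take $\epsilon n\ge1$, as is implicit in the counting arguments used there. Then $\ell\le2\epsilon n$. Their hypothesis for $\alpha\le1$ gives $\lambda\ge15/\alpha$ and hence $\theta\le\alpha/11$. Their hypothesis for $\alpha>1$ gives $\lambda\ge18\alpha$ and hence $\theta\le1/(13\alpha)$. We have not optimized $c_\eta$.

**Generalization to small clusters and weak separation.** The factor $2+\eta$ is reached with inverse polynomial probability for all fixed $\alpha$ and $s$.

**Theorem 2 (any cluster size).** *Let $\alpha,s>0$. Put $\lambda=\alpha(1+s)/2$ if $s\ge1$, and $\lambda=\alpha/\lceil1/s\rceil$ if $s<1$. On every $(\alpha,s)$-stable dataset, **SampAlg** gives a $(2+\eta)$-approximation with probability at least*
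$$e^{-O((1+1/s+1/\lambda)/\eta)}\;k^{-2/\lambda}.$$
*In both cases $2/\lambda\le4/(\alpha s)$.*

**Theorem 3 (ORSS separation).** *Let $\alpha>0$. If $\Delta_{k-1}\ge(1+\alpha)\Delta_k$, then **SampAlg** gives a $(2+\eta)$-approximation with probability at least $e^{-O((1+1/\alpha)/\eta)}\,k^{-2/\alpha}$.*

**Negative results.** The exponent in the Main Theorem cannot be lowered, for any admissible $\alpha$ and $s$.

**Theorem 4.** *Let $\alpha,s,\theta$ be as in Theorem 1, and let $\theta'<\theta$. There is an $\eta>0$ such that, for every $k\ge2$, on some $(\alpha,s)$-stable dataset **SampAlg** gives a $(2+\eta)$-approximation with probability at most $5k^{-\theta'}$.*

Settling for a larger constant factor, or running Lloyd's method afterwards, helps little.

**Theorem 5.** *Fix $\alpha,s>0$ and $c\ge1$. Put $\bar\lambda=\alpha(1+s)/2$ if $s\ge1$, and $\bar\lambda=2\alpha s$ if $s<1$. For every $k\ge\max\{3,1/s\}$ there is an $(\alpha,s)$-stable dataset with the following properties.*

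*(a) **SampAlg**, even when followed by any number of Lloyd iterations, gives a $c$-approximation with probability $O(k^{-1/\bar\lambda}(\ln k)^{c/\bar\lambda})$. If $\bar\lambda>c$, the probability is at most $4k^{-1/\bar\lambda}$.*

*(b) If $c<2$, **SampAlg** alone never gives a $c$-approximation.*

**Theorem 6.** *Fix $\alpha>0$ and $c\ge1$. For every $k\ge3$ there is a dataset with $\Delta_{k-1}\ge(1+\alpha)\Delta_k$ on which **SampAlg** gives a $c$-approximation with probability $O(k^{-2/\alpha}(\ln k)^{c/\alpha})$. If $c<2+\alpha$, the probability is $O(k^{-2/\alpha})$.*

By Theorems 1 and 5, for $s\ge1$, a constant success probability is guaranteed exactly when $\alpha s=\Omega(\log k)$. Two gaps remain. For one fixed factor such as 8, in the range of Theorem 1, we place the best exponent between $1/\lambda$ and $\theta=(1+O(\lambda^{-1/2}))/\lambda$. Outside that range we determine it only within an absolute constant factor. We do not treat the k-median extensions of [AJP13].

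## 2 Proof of Theorem 1

As in [JG12, AJP13], we bound the probability that each new center falls in a new optimal cluster. Those papers show that the cost of the uncovered clusters is at least linear in their number. Our first step is to find the sharp slope (Lemma 2). The second step concerns the covered clusters. A $D^2$-sample can leave a cluster with 5 times its optimal cost in expectation [MRS20], while a uniform sample gives the factor 2 [AV07]. We compare **SampAlg** with a process that achieves the factor 2, and show that the total relative entropy spent on this is bounded independently of $k$ (Lemmas 3 and 4). A different flattening of the distribution inside a cluster is used by Kaplan and Naori [KN26] to bound the expected cost.

Scale the data so that $\Delta_k=1$. Let $P_j$ have size $n_j$, centroid $\mu_j$ and cost $o_j$, so that $\sum_jo_j=1$. We use three standard facts. The first is the centroid identity $\phi_{\{x\}}(P_j)=o_j+n_j\|x-\mu_j\|^2$. Second, each point is at least as close to its own optimal centroid as to any other, so
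$$\|x-\mu_j\|\ge\tfrac12\|\mu_t-\mu_j\|\qquad(x\in P_t).\tag{1}$$
Third, for positive weights $m_i$ and any points $z_i$ and $x$,
$$\sum_im_i\|z_i-x\|^2\ge\frac{\sum_{i<j}m_im_j\|z_i-z_j\|^2}{\sum_im_i},\tag{2}$$
with equality when $x$ is the weighted centroid.

Merging $P_i$ and $P_j$ increases the cost by Ward's quantity [War63]
$$w_{ij}=\frac{n_in_j}{n_i+n_j}\|\mu_i-\mu_j\|^2.$$
Call the dataset *$(\lambda,b)$-separated* if one can set aside at most $b$ *exceptional* clusters so that $w_{ij}\ge\lambda$ for all pairs of the remaining clusters. Theorem 1 needs only $b=0$. We carry $b$ along for use in Section 3.

The first lemma uses the reassignment argument of [BBG09], with the receiving center allowed to move.

**Lemma 1.** *If the dataset is $(\alpha,s)$-stable with $s\ge1$, and $\lambda=\alpha(1+s)/2$, then*
$$\min\{n_i,n_j\}\,\|\mu_i-\mu_j\|^2\ge2\lambda\qquad(i\ne j).\tag{3}$$
*In particular, the dataset is $(\lambda,0)$-separated.*

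*Proof.* Move a uniformly random $\ell$-subset of $P_j$ into $P_i$. The enlarged part has $n_i+\ell$ points. At most $n_i$ of them lie in any one optimal cluster, since $n_i\ge\ell$. So the new clustering has distance at least $\ell$, and its cost exceeds $1+\alpha$.

Now serve the enlarged part from $(n_i\mu_i+\ell\mu_j)/(n_i+\ell)$ and keep the other centers. By the centroid identity, the expected cost is $1+\frac{n_i\ell}{n_i+\ell}\|\mu_i-\mu_j\|^2$. Hence $n_i\|\mu_i-\mu_j\|^2>\alpha(1+n_i/\ell)\ge2\lambda$. The same holds with $i$ and $j$ exchanged. ∎

A cluster is *covered* if it contains a chosen center. For $\lambda\ge4$ define
$$\Lambda(v)=\lambda+(\sqrt\lambda-\sqrt v)^2\qquad(0\le v\le2).$$
This function is convex and decreasing, and its values lie in $[\lambda,2\lambda]$. Note that $\theta=2/\Lambda(1)$.

**Lemma 2.** *Assume (3) with $\lambda\ge4$. Let $C\subseteq\mathcal X$ be nonempty, and write $v_x=n_t\|x-\mu_t\|^2$ for $x\in C\cap P_t$. Suppose $\sum_{x\in C}v_x\le V\le2$. If $u\ge1$ clusters are uncovered, their total cost $U$ satisfies*
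$$\sqrt U\ge\sqrt{u\Lambda(V)}-3.$$

*Proof.* Assign the centroid of each uncovered cluster to a nearest center. Consider a center $x\in P_t$ that receives the centroids indexed by a set $J$ of size $g\ge1$. Put $v=v_x$, $W=\sum_{j\in J}n_j$ and $S_x=\sum_{j\in J}n_j\|\mu_j-x\|^2$. We claim that
$$S_x\ge g\Lambda(v)-\sqrt{\lambda v}.\tag{4}$$
For $v=0$ this is immediate from (3). Otherwise put $\rho=\sqrt{v/\lambda}\in(0,1)$ and $\beta=1/\rho-1$. By (3),
$$\sum_{i<j\in J}n_in_j\|\mu_i-\mu_j\|^2\ge\lambda\sum_{i<j\in J}(n_i+n_j)=\lambda(g-1)W,$$
$$\|\mu_j-\mu_t\|^2\ge\lambda\Big(\frac{2-\rho}{n_j}+\frac\rho{n_t}\Big)\qquad(j\in J).$$
Apply (2) to the points $\mu_j$, $j\in J$, with weights $n_j$, together with $\mu_t$ with weight $\beta W$. The total weight is $W/\rho$, so
$$S_x+\frac{\beta Wv}{n_t}\ge\rho\lambda(g-1)+\rho\beta\lambda\Big((2-\rho)g+\frac{\rho W}{n_t}\Big).$$
The terms containing $W$ cancel because $v=\lambda\rho^2$. Since $\rho\beta=1-\rho$, we are left with $S_x\ge g\lambda(2-2\rho+\rho^2)-\rho\lambda$, which is (4).

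At most $u$ centers receive a centroid. Put $y=u\Lambda(V)\ge4$. Summing (4) and using Cauchy–Schwarz gives
$$\sum_xS_x\ge y-\sqrt{\lambda uV}\ge y-\sqrt{2y}\ge(\sqrt y-\sqrt2)^2.$$
For $z\in P_j$ we have $d(\mu_j,C)\le d(z,C)+\|z-\mu_j\|$. Minkowski's inequality over the uncovered points gives $(\sum_xS_x)^{1/2}\le\sqrt U+1$, and the lemma follows. ∎

Write $\mathrm{KL}(q\|p)=\sum_xq(x)\ln(q(x)/p(x))$ for relative entropy. The next lemma needs no separation assumption.

**Lemma 3.** *Let $P$ be a point set with centroid $\mu$, and let $r^2=\phi_{\{\mu\}}(P)/|P|$. Let $C$ be a nonempty set of centers with $\phi_C(P)>0$. Put $L=d(\mu,C)$ and $p(x)=d(x,C)^2/\phi_C(P)$. There is a distribution $q$ on $P$ such that:*

*(a) $\mathbf E_{x\sim q}[\phi_{C\cup\{x\}}(P)]\le2|P|r^2$;*

*(b) $\mathrm{KL}(q\|p)\le30$, and $\mathrm{KL}(q\|p)\le60r^2/L^2$ if $L>0$;*

*(c) if $L^2\ge2r^2$, then $\mathbf E_{x\sim q}\|x-\mu\|^2\le r^2$.*

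*Proof.* If $L^2<2r^2$ and $\phi_C(P)\le2|P|r^2$, take $q=p$. Assume from now on that one of these two inequalities fails.

Take $\mu=0$ and write $D(x)=d(x,C)$, so that $|D(x)-L|\le\|x\|$. Let
$$G=\{x\in P:D(x)\ge L/4\},\qquad\gamma=|G|/|P|.$$
Every $x\in P\setminus G$ satisfies
$$\|x\|>3L/4>D(x).\tag{5}$$
It follows that $L^2\le\gamma L^2+\frac{16}9r^2$.

We next show that $\gamma L^2$ is positive and at least $r^2/6$. If $L^2\ge2r^2$, then $L>0$ because $\phi_C(P)>0$, and $\gamma L^2\ge L^2/9\ge2r^2/9$. Suppose instead that $\phi_C(P)>2|P|r^2$. We have $D(x)\le\|x\|+L\mathbf 1_G(x)$, so Minkowski's inequality gives $\sqrt2\,r<r+L\sqrt\gamma$. This suffices, as $(\sqrt2-1)^2>1/6$. In both cases we get $L^2\le(1+\frac{32}3)\gamma L^2$, and so $\gamma\ge1/12$.

Let $q$ be uniform on $G$. By the centroid identity, the expected cost of $G$ is at most $2\sum_{x\in G}\|x\|^2$. By (5), each other point $x$ costs at most $\|x\|^2$. This proves (a). If $L^2\ge2r^2$, then (5) shows that all points outside $G$ have $\|x\|^2>r^2$. This proves (c).

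For (b), write $D(x)=L(1+z_x)$. For $x\in G$ we have $z_x\ge-3/4$, and therefore
$$(1+z_x)^2-1-2\ln(1+z_x)=z_x^2\Big(1+2\int_0^1\frac{t\,dt}{1+tz_x}\Big)\le5z_x^2\le\frac{5\|x\|^2}{L^2}.$$
Using $\ln t\le t-1$ and (5),
$$\begin{aligned}\mathrm{KL}(q\|p)&=\ln\frac{\phi_C(P)}{|G|L^2}-\frac2{|G|}\sum_{x\in G}\ln(1+z_x)\\
&\le\frac1{|G|}\sum_{x\in G}\big((1+z_x)^2-1-2\ln(1+z_x)\big)+\sum_{x\in P\setminus G}\frac{D(x)^2}{|G|L^2}\;\le\;\frac{5r^2}{\gamma L^2}.\end{aligned}$$
The bounds $\gamma L^2\ge r^2/6$ and $\gamma\ge1/12$ now give (b). ∎

We can now define the comparison process. Given centers $x_1,\dots,x_i$, let $H_i$ and $U_i$ be the total costs of the covered and the uncovered clusters. A *run* is a sequence $\omega=(x_1,\dots,x_\tau)$ of points from distinct clusters $P_{j_1},\dots,P_{j_\tau}$, in which $\tau$ is the first index $i\ge1$ with $U_i\le\eta/2$. No run is a proper prefix of another. For a run, put
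$$\Psi=\sum_{i\le\tau}\phi_{\{x_1,\dots,x_i\}}(P_{j_i}),\qquad V=\sum_{i\le\tau}n_{j_i}\|x_i-\mu_{j_i}\|^2,\qquad Y=\sum_{1\le i<\tau}\ln\Big(1+\frac{H_i}{U_i}\Big).$$
Then $H_i\le\Psi\le1+V$ for all $i\le\tau$.

We use two distributions $R$ and $Q$ on runs. Both choose $x_1$ uniformly from $\mathcal X$. At each later step, both choose an uncovered cluster with probability proportional to its current cost. Inside that cluster, $R$ samples from the distribution $p$ of Lemma 3, and $Q$ samples from $q$. Both stop by step $k$, since $U_k=0$.

The probability that **SampAlg** begins with a given run $\omega$ is
$$R(\omega)\prod_{1\le i<\tau}\frac{U_i}{U_i+H_i}=R(\omega)e^{-Y(\omega)}.\tag{6}$$
If it does, its final cost is at most $\Psi+\eta/2$.

**Lemma 4.** *Suppose that the dataset is $(\lambda,b)$-separated. Then:*

*(a) $\mathbf E_Q[\Psi]\le2$;*

*(b) $\mathrm{KL}(Q\|R)\le60b+240/\lambda$;*

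*(c) if (3) holds and $\lambda\ge4$, then $\mathbf E_Q[V]\le1$.*

*Proof.* Condition on the earlier centers and on the cluster $P_j$ chosen at a step. The expected contribution of this step to $\Psi$ is at most $2o_j$. This is the centroid identity at the first step and Lemma 3(a) afterwards. Each cluster is chosen at most once, so (a) follows.

Under the hypothesis of (c), inequalities (1) and (3) give $n_jL^2\ge\lambda/2\ge2o_j$ at every step after the first. So Lemma 3(c) applies, and the expected contribution to $V$ is at most $o_j$. At the first step it equals $o_j$. This proves (c).

For (b), the chain rule expresses $\mathrm{KL}(Q\|R)$ as the $Q$-expectation of the sum of $\mathrm{KL}(q\|p)$ over the steps after the first. We bound this sum for each run. Call a non-exceptional cluster $P_j$ *close* if $n_j\|x-\mu_j\|^2<\lambda/2$ for some center $x$ of the run that lies in an exceptional cluster. By (2), one point cannot make two clusters close. So at most $b$ clusters are close.

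The exceptional and close clusters contribute at most $30\cdot2b$ in total. For any other cluster, (1) and the separation give $n_jL^2\ge\lambda/4$ when it is chosen. By Lemma 3(b), it contributes at most $240o_j/\lambda$. ∎

**Lemma 5.** *Let $\Lambda>0$, and let $b\ge0$ be an integer. Suppose that a run has $\Psi\le3$, and that $\sqrt{U_i}\ge\sqrt{(k-i-b)\Lambda}-3$ whenever $1\le i<\tau$ and $k-i>b$. Then*
$$Y\le\frac\Psi\Lambda(\ln k+10)+\Big(b+\frac{36}\Lambda\Big)\ln\frac7\eta.$$

*Proof.* Put $y_i=(k-i-b)\Lambda$. At most $b+36/\Lambda$ indices $i<\tau$ have $y_i<36$. Each contributes at most $\ln(1+6/\eta)\le\ln(7/\eta)$, because $U_i>\eta/2$.

For the other indices we use $(1-t)^{-2}\le1+6t$ on $[0,1/2]$, which gives
$$\ln(1+H_i/U_i)\le\Psi/U_i\le\Psi\,(y_i^{-1}+18y_i^{-3/2}).$$
Over these indices, $\sum y_i^{-1}\le(1+\ln k)/\Lambda$. With $j_0=\lceil36/\Lambda\rceil$, we also have
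$$\sum y_i^{-3/2}\le\Lambda^{-3/2}\sum_{j\ge j_0}j^{-3/2}\le3\Lambda^{-3/2}j_0^{-1/2}\le\frac1{2\Lambda}.$$
Adding the contributions proves the lemma. ∎

**Lemma 6.** *Let $Q'$ be a distribution on runs with $\Psi\le2+\eta/2$, and suppose that $Q'\le KQ$ pointwise. Then **SampAlg** gives a $(2+\eta)$-approximation with probability at least*
$$\frac1K\exp\big(-1-K\cdot\mathrm{KL}(Q\|R)-\mathbf E_{Q'}[Y]\big).$$

*Proof.* By (6) and Jensen's inequality, the probability is at least
$$\mathbf E_{Q'}\Big[\frac R{Q'}e^{-Y}\Big]\ge\frac1K\exp\Big(-\mathbf E_{Q'}\Big[\ln\frac QR\Big]-\mathbf E_{Q'}[Y]\Big).$$
The function $f(t)=\ln t-1+1/t$ is nonnegative, and $\ln t\le1+f(t)$. Since $\mathbf E_Q[R/Q]\le1$, we obtain
$$\mathbf E_{Q'}[\ln(Q/R)]\le1+K\,\mathbf E_Q[f(Q/R)]\le1+K\cdot\mathrm{KL}(Q\|R).\qquad∎$$

*Proof (Proof of Theorem 1).* By Lemma 1, inequality (3) holds and we may take $b=0$. Let $F$ be the event $V\le1+\eta/2$. Lemma 4(c) and Markov's inequality give $Q(F)\ge\eta/3$. Conditioning on $F$ removes only the largest values of $V$, so $\mathbf E_Q[V\mid F]\le1$.

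Define $Q'$ by
$$Q'(\omega)\propto Q(\omega)\,\Lambda(V(\omega))\qquad(\omega\in F).$$
Since $\lambda\le\Lambda\le2\lambda$, we have $Q'\le(6/\eta)Q$. On $F$ we have $\Psi\le1+V\le2+\eta/2$. The function $\Lambda$ is convex and decreasing, so
$$\mathbf E_{Q'}\Big[\frac\Psi{\Lambda(V)}\Big]=\frac{\mathbf E_Q[\Psi\mid F]}{\mathbf E_Q[\Lambda(V)\mid F]}\le\frac2{\Lambda(1)}=\theta.$$
By Lemma 2, every run in $F$ satisfies the hypothesis of Lemma 5 with $\Lambda=\Lambda(V)\ge4$. Hence
$$\mathbf E_{Q'}[Y]\le\theta(\ln k+10)+9\ln(7/\eta).$$
Finally, $\theta\le2/5$, and $\mathrm{KL}(Q\|R)\le60$ by Lemma 4(b). Lemma 6 with $K=6/\eta$ gives probability at least $e^{-O(1/\eta)}k^{-\theta}$. ∎

## 3 Small Clusters

Awasthi, Blum and Sheffet [ABS10] observed that stability makes it expensive to delete a cluster with more than $\epsilon n$ points. Smaller clusters may be cheap to merge, but there cannot be many disjoint cheap merges.

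**Lemma 7.** *Let $s<1$ and $h=\lceil1/s\rceil$. An $(\alpha,s)$-stable dataset is $(\alpha/h,\,2(h-1))$-separated.*

*Proof.* Join $i$ and $j$ by an edge if $w_{ij}<\alpha/h$. Suppose there are $h$ disjoint edges, and merge these pairs. The resulting clustering costs less than $1+\alpha$. Each merged part has at least $s\ell$ points outside any one optimal cluster, so the distance is at least $hs\ell\ge\ell$. This contradicts stability.

A maximal matching therefore has at most $h-1$ edges. Its endpoints meet every edge, and we declare them exceptional. ∎

**Lemma 8.** *On a $(\lambda,b)$-separated dataset, **SampAlg** gives a $(2+\eta)$-approximation with probability at least $e^{-O((1+b+1/\lambda)/\eta)}\,k^{-2/\lambda}$.*

*Proof.* Let $J$ index $g\ge1$ non-exceptional clusters. By (2), every point $x$ satisfies
$$\sum_{j\in J}n_j\|\mu_j-x\|^2\ge\frac{\lambda\sum_{i<j\in J}(n_i+n_j)}{\sum_{j\in J}n_j}=\lambda(g-1).\tag{7}$$
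Let $C$ be a set of $i<k-b$ centers. Group the non-exceptional centroids by their nearest center and sum (7) over the groups. This gives $\sum_jn_jd(\mu_j,C)^2\ge\lambda(k-b-i)$. By Minkowski's inequality, $\phi_C(\mathcal X)^{1/2}\ge\sqrt{\lambda(k-b-i)}-1$. On a run with $\Psi\le3$ it follows that
$$\sqrt{U_i}\ge\sqrt{U_i+H_i}-\sqrt{H_i}\ge\sqrt{\lambda(k-b-i)}-3.$$
So Lemma 5 applies to such runs with $\Lambda=\lambda$.

Let $Q'$ be $Q$ conditioned on $\Psi\le2+\eta/2$. By Lemma 4(a) and Markov's inequality, $Q'\le(5/\eta)Q$ and $\mathbf E_{Q'}[\Psi]\le2$. Hence
$$\mathbf E_{Q'}[Y]\le\frac2\lambda(\ln k+10)+\Big(b+\frac{36}\lambda\Big)\ln\frac7\eta.$$
Lemmas 4(b) and 6 complete the proof. ∎

*Proof (Proof of Theorems 2 and 3).* For Theorem 2, combine Lemma 8 with Lemma 1 if $s\ge1$, and with Lemma 7 if $s<1$. In the latter case $b<2/s$.

For Theorem 3, merging two optimal clusters shows that $1+w_{ij}\ge\Delta_{k-1}\ge1+\alpha$. So the dataset is $(\alpha,0)$-separated, and Lemma 8 applies. ∎

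## 4 Proof of Theorems 4, 5 and 6

In this section we drop the normalization $\Delta_k=1$. As in [BR11], we follow the number of uncovered clusters with a Markov chain.

**Lemma 9.** *Let $\vartheta>0$. A chain starts in state $N$ and makes $N$ steps. In state $u$ it stays with probability $\vartheta/(u+\vartheta)$, which we call a miss, and otherwise it moves to $u-1$. The probability of no miss is at most $\big(\frac{1+\vartheta}{N+1}\big)^\vartheta$. For fixed $\vartheta$ and a fixed integer $h\ge0$, the probability of at most $h$ misses is $O(N^{-\vartheta}\ln^hN)$.*

*Proof.* Let the chain continue until it reaches 0, and let $G_u$ be the number of misses in state $u$. The $G_u$ are independent geometric variables. For $0<z<1$ and $\xi=(1-z)\vartheta$,
$$\mathbf E[z^{G_u}]=\frac u{u+\xi}\le e^{-\xi/(u+\xi)}.$$
If the first $N$ steps contain at most $h$ misses, then the chain leaves all states above $h$ during these steps, so $\sum_{u>h}G_u\le h$. For $h\le N$, the probability of this is at most
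$$z^{-h}\prod_{u=h+1}^N\frac u{u+\xi}\le z^{-h}\Big(\frac{h+1+\vartheta}{N+1}\Big)^\xi.$$
For the first claim, take $h=0$ and let $z\to0$. For the second, take $z=1/\ln N$. ∎

The datasets for Theorems 4 and 5 are variants of the simplex construction of [AV07]. They have parameters $\sigma>0$, $a\in(0,1]$, $T\ge0$ and a large integer $m$. Let $\mathbf e_0,\dots,\mathbf e_k$ be orthonormal. In an orthogonal subspace, let $y_1,\dots,y_{m-1}$ be the vertices of a regular simplex centered at the origin, with
$$\|y_i\|^2=\frac m{m-1}\Big(1-\frac{a^2}{m-1}\Big).$$
For $j\ge2$, the group $P_j$ consists of $m$ copies of $\mu_j=\sigma\mathbf e_j$. Put $\mu_1=\sigma\mathbf e_1+T\mathbf e_0$. The group $P_1$ consists of
$$x^*=\mu_1-a\mathbf e_1\qquad\text{and}\qquad\mu_1+\frac a{m-1}\mathbf e_1+y_i\quad(1\le i<m).$$
It has centroid $\mu_1$ and cost exactly $m$. Its points other than $x^*$ have squared distance $1+\frac{1-a^2}{m-1}$ from $\mu_1$.

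**Lemma 10.** *Let $\bar\lambda$ be as in Theorem 5, and let $\sigma^2>\bar\lambda$. Suppose that either $T=m$, or $T=0$ and $\sigma\ge2$. There is an $m_0=m_0(\alpha,s,\sigma)$ such that, for all $m\ge m_0$ and $k\ge\max\{2,1/s\}$, the groups $P_j$ form the unique optimal clustering and the dataset is $(\alpha,s)$-stable.*

*Proof.* Take any clustering $\mathcal A$, and measure its distance from $(P_1,\dots,P_k)$. Put $n_{ij}=|A_i\cap P_j|$ and $t_i=\sum_jn_{ij}^2/|A_i|$, with $t_i=0$ for an empty part. Then $t_i\le\max_jn_{ij}\le\min\{m,|A_i|\}$. Define
$$Z=\frac1m\sum_i(|A_i|-t_i)=\sum_i\Big(1-\frac{t_i}m\Big).$$
This is the $\chi^2$ distance between the two partitions, whose local relation to $\operatorname{dist}$ was studied by Meilă [Mei12]. We prove the estimates that we need.

*Cost in terms of $Z$.* The cost is additive over orthogonal subspaces. First consider the span of $\mathbf e_1,\dots,\mathbf e_k$. If each point were at its group centroid, the cost in this subspace would be $m\sigma^2Z$. The actual displacements in this subspace have total squared length $a^2m/(m-1)\le2$. By Minkowski's inequality, the cost there is at least $m\sigma^2Z-2\sigma\sqrt{2mZ}$.

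The $y_i$ have negative inner products, squared norms at most 2, and total squared norm at least $m-2$. So the cost in their span is at least $m-2-2\sum_in_{i1}/|A_i|$, where the sum is over nonempty parts. Parts of size at least $m/2$ contribute at most 2 to this sum. There are at most $2Z$ smaller parts, and each contributes at most 1. Altogether,
$$\frac{\operatorname{cost}(\mathcal A)}m\ge1+\sigma^2Z-\frac{(2\sigma+6)(1+Z)}{\sqrt m}.\tag{8}$$

*Distance in terms of $Z$.* Label each part by a group that has the largest intersection with it, and put $\delta=\sum_i(|A_i|-\max_jn_{ij})\le mZ$. If $h$ groups are not used as labels, then $\delta\ge hm$. Changing $h$ labels gives a bijection and loses at most $m$ agreements per change. Therefore
$$\operatorname{dist}(\mathcal A)\le\delta+hm\le2mZ.\tag{9}$$
We also claim that, for $1\le\ell\le m$,
$$\operatorname{dist}(\mathcal A)\ge\ell\quad\Longrightarrow\quad Z\ge\frac{2\ell}{m+\ell}.\tag{10}$$
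If $\delta\ge m$, then $Z\ge1$ and (10) holds. Otherwise $h=0$, we may assume that $A_i$ has label $i$, and $\delta\ge\ell$. Put $\delta_i=|A_i|-n_{ii}$. Since $n_{ii}\ge m-(\delta-\delta_i)$, we have $n_{ii}\delta-m\delta_i\ge(m-\delta)(\delta-\delta_i)\ge0$. Hence
$$|A_i|-t_i\ge\frac{2n_{ii}\delta_i}{n_{ii}+\delta_i}\ge\frac{2m\delta_i}{m+\delta}.$$
Summing over $i$ gives $Z\ge2\delta/(m+\delta)$, which proves (10).

*Optimality.* Let $\mathcal A$ be optimal. Its cost is at most $m$, so (8) and (9) give $\operatorname{dist}(\mathcal A)=O(\sqrt m)$, uniformly in $k$. Number the parts so that each $A_j$ differs from $P_j$ in $O(\sqrt m)$ points.

Suppose $T=m$. No part can mix $P_1$ with another group, because that would cost at least $T^2/2>m$. Hence $A_1=P_1$. The other parts must then have cost zero, so $A_j=P_j$ for all $j$.

Suppose $T=0$ and $\sigma\ge2$. All points have bounded norm, so the centroid of $A_j$ is within $O(m^{-1/2})$ of $\mu_j$. Each point is within $\sqrt2$ of its own group centroid and at distance at least 2 from the others. An optimal clustering assigns each point to a nearest centroid, so again $A_j=P_j$.

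*Stability.* Put $\ell=\lfloor m/s\rfloor$ and $\epsilon=(\ell-1)/n$. Every group has at least $s\ell$ points. If $\operatorname{dist}(\mathcal A)\ge\ell$, then $Z\ge\alpha/\bar\lambda-O(1/m)$. This follows from (10) when $s\ge1$ and from (9) when $s<1$. For large $m$, the right side of (8) is increasing in $Z$. Since $\sigma^2>\bar\lambda$, it then exceeds $1+\alpha$. ∎

*Proof (Proof of Theorem 4).* Take $T=0$. Choose $\sigma^2>\lambda$ close to $\lambda$, and $a<1$ close to 1, so that
$$\vartheta=\frac{1+a^2}{\sigma^2+(\sigma-a)^2}\ge\theta'.$$
Note that $\vartheta\le2/5$. Fix $m\ge m_0$ so large that $P_1$ has diameter less than 2, and put $\eta=(1-a^2)/m$. None of these choices depends on $k$.

Points in different groups are at distance at least $\sigma>2$, so an uncovered group costs more than $4m$. A $(2+\eta)$-approximation therefore has exactly one center in each group. Its center in $P_1$ must be $x^*$, since any other choice costs $m(2+\frac{1-a^2}{m-1})>(2+\eta)m$.

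While $P_1$ is uncovered, it costs $m(2\sigma^2+1)$, and each other uncovered group costs $2m\sigma^2$. So if $P_1$ is uncovered before step $j$, it is hit at that step with probability between $1/(k-j+1)$ and $2/(k-j+1)$. This also holds for $j=1$. Multiplying, the probability that $P_1$ is first hit at step $i$ is at most $2/k$.

Suppose this hit is at $x^*$. Until $P_1$ is hit again, it costs $m(1+a^2)$, and each uncovered group costs $m(\sigma^2+(\sigma-a)^2)$. The probability that all remaining steps cover new groups is thus the probability of no miss in Lemma 9, with $N=k-i$. The success probability is at most
$$\frac2k\sum_{N=0}^{k-1}\Big(\frac2{N+1}\Big)^\vartheta\le\frac{2^{1+\vartheta}}{1-\vartheta}\,k^{-\vartheta}\le5k^{-\theta'}.\qquad∎$$

*Proof (Proof of Theorem 5).* Take $a=1$, $T=m$ and $\sigma^2>\bar\lambda$. Fix $k$ and let $m\to\infty$. All squared distances between distinct points of $P_1$ are $2+o(1)$. So $P_1$ costs $(2+o(1))m$ whenever it contains between 1 and $k$ centers, and at least $mT^2$ when it contains none. This proves (b).

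With probability $1-o(1)$, exactly one of the first two centers lies in $P_1$. From then on each uncovered group costs $2m\sigma^2$. The remaining steps therefore converge in distribution to the chain of Lemma 9, with $N=k-2$ and $\vartheta=1/\sigma^2$.

If there are $j$ misses, then $k-1-j$ centers lie outside $P_1$. The distance between the convex hulls of $P_1$ and $\mathcal X\setminus P_1$ exceeds both diameters. So during Lloyd iterations each center stays in its own hull and serves only points of that hull. (A center with no assigned points stays where it is.) Each pair among $P_2,\dots,P_k$ has merge cost $m\sigma^2$, so by (7) these groups always cost at least $jm\sigma^2$ in total.

A $c$-approximation thus requires $j\le\lfloor c/\bar\lambda\rfloor$. Choose $\sigma^2$ close enough to $\bar\lambda$, and then $m$ large enough. Lemma 9 gives the first bound in (a). If $\bar\lambda>c$, no miss is allowed and $\vartheta<1$. The second bound then follows from $\big(\frac{1+\vartheta}{k-1}\big)^\vartheta\le3k^{-\vartheta}$. ∎

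*Proof (Proof of Theorem 6).* We use one large cluster and $k-1$ singletons, a type of dataset used for the expected ratio in [Red26, KN26]. Let $P_1$ be a regular simplex with $m$ vertices, centered at the origin and of cost 1. Add the points $\sigma\mathbf e_2,\dots,\sigma\mathbf e_k$ in orthogonal directions, where $\sigma^2>\alpha$. Then $\Delta_k\le1$. Fix $k$ and let $m\to\infty$.

Any partition into $k-1$ parts costs at least $1-k/m$ in the span of the simplex. Either two singletons share a part, or some singleton shares a part with at least $m/k$ points of $P_1$. In both cases the other coordinates cost at least $\sigma^2-o(1)$. Hence $\Delta_{k-1}\ge(1+\alpha)\Delta_k$ for large $m$.

The first center lies in $P_1$ with probability $1-o(1)$. Afterwards $P_1$ costs $2+o(1)$, and each uncovered singleton costs $\sigma^2+o(1)$. The process converges to the chain of Lemma 9 with $N=k-1$ and $\vartheta=2/\sigma^2$. With $j$ misses, the final cost is $2+j\sigma^2+o(1)$. So a $c$-approximation requires $j\le c/\alpha$, and it requires $j=0$ if $c<2+\alpha$. Taking $\sigma^2$ close enough to $\alpha$ and then $m$ large enough, both bounds follow from Lemma 9. ∎
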